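# A variational criterion for quasiconvex minimization without semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thach and Kojima characterized the minimizers of an upper semicontinuous, essentially quasiconvex function on a convex set by a generalized equation. We determine what remains true without semicontinuity. In $R^n$ we give a necessary and sufficient condition on a quasiconvex function for the criterion to be valid on all convex feasible sets. For an explicitly quasiconvex function on any real vector space and a constraint $Ax\in Q+b$, with $A$ linear and $Q\subseteq R^m$ convex, the criterion is valid for all $b$ outside a set of $\sigma$-finite $(m-1)$-dimensional measure. For such a function and convex inequality constraints in $R^n$, the generalized Karush-Kuhn-Tucker condition is valid for almost every right-hand side if $n\le4$. For every $n\ge5$ it can fail on a whole interval of right-hand sides, even with a lower semicontinuous objective. The same threshold governs the homotopy of Thach and Kojima.

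**Key Words.** Explicit quasiconvexity, variational criterion, generic optimality condition, homotopy.

## 1 Introduction

First-order conditions turn a convex program into a variational inequality and so make it accessible to path-following methods. For quasiconvex programs gradients do not suffice, and one uses normals to level sets instead. Thach and Kojima [18, Theorem 3.1] proved that, if $f$ is upper semicontinuous (usc) and essentially quasiconvex, the optimal solutions on a closed convex set $D$ are exactly the solutions of $0\in\partial^Hf(x)+N(x,D)$. Here $\partial^Hf$ is the quasisubdifferential, and the value $f(0)$ is assumed to lie below the optimal value.

Upper semicontinuity is the usual hypothesis in this subject. It makes the strict level sets open, so that they can be separated strictly from the feasible set. It appears, along lines, in Luenberger's multiplier theorem [10], and it is retained in later criteria based on the Greenberg-Pierskalla subdifferential (see Refs.[6,9,15,16]). Other work changes the criterion, using level-dependent subdifferentials [17], lexicographic separation [11], or closed normal cones (see Refs.[2,4]). A closed normal cone gives a necessary condition, but without continuity it need not certify optimality. Yet the natural hypothesis for the existence of minimizers is lower semicontinuity (lsc).

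In this paper we keep the criterion of [18], which always certifies optimality, and remove the semicontinuity. We first find the exact class of functions for which the criterion is valid on all convex sets. We then show that for every explicitly quasiconvex function it is valid for almost every translate of a given feasible set. If only the right-hand sides of convex constraints are varied, the corresponding statement is true in dimensions $n\le4$ and false in all higher dimensions. Generic necessity of optimality conditions is classical for convex or smooth data (see Refs.[13,14]), but the objective here is neither convex nor continuous. To our knowledge the generic results and the threshold are new. The known tools are credited where they are used.

Section 2 introduces the generalized convexity which characterizes the validity of the criterion. Section 3 contains the generic Karush-Kuhn-Tucker theorems and the counterexample. Section 4 applies them to the homotopy inclusion, and Section 5 gives some closing remarks.

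## 2 Solid points and the explicit quasiconvexity

Throughout, $X$ is a convex subset of a real vector space $V$, and $f:X\to R$ is quasiconvex. No continuity is assumed. We write
$$S(x)=\{y\in X:f(y)<f(x)\},\qquad K_\beta=\{y\in X:f(y)<\beta\}.$$
These sets are convex. A point $x\in X\cap D$ is *optimal on* $D$ if $D\cap S(x)=\emptyset$.

For $V=R^n$, the Greenberg-Pierskalla subdifferential [6] and the normal cone are
$$\partial^*f(x)=\{v:\langle v,y-x\rangle<0\ \ \forall y\in S(x)\},$$
$$N(x,D)=\{v:\langle v,z-x\rangle\le0\ \ \forall z\in D\}.$$
We study the criterion
$$0\in\partial^*f(x)+N(x,D).\tag{1}$$
It is always sufficient for optimality, since it provides $v$ such that $\langle v,\cdot-x\rangle$ is negative on $S(x)$ and nonnegative on $D$.

To recover the setting of [18], take $X=\operatorname{dom}f=\{f<\sup f\}$ and replace $f$ by $\arctan f$. If $0\in S(x)$, as is assumed there for feasible $x$, then every $v\in\partial^*f(x)$ satisfies $\langle v,x\rangle>0$, and
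$$\partial^Hf(x)=\{v\in\partial^*f(x):\langle v,x\rangle=1\}.$$
So (1) is the criterion of [18], freed from the reference point $0$.

**Definition 2.1.** A point $x\in X$ is *explicit* if $[y,x)\subseteq S(x)$ for all $y\in S(x)$. When $V=R^n$, it is *solid* if $(y,x)\subseteq\operatorname{int}S(x)$ for all $y\in S(x)$.

Solid points are explicit. The function $f$ is explicitly quasiconvex exactly when all points of $X$ are explicit. It is *essentially quasiconvex* if all its local minimizers on $X$ are global.

**Theorem 2.1.** *Let $V=R^n$ and $x\in X$. The following assertions are equivalent.*

*(i) The point $x$ is solid.*

*(ii) For every convex set $D\ni x$, the point $x$ is optimal on $D$ if and only if (1) holds.*

*(iii) There is a set $T\subseteq R^n$ such that, for every closed convex set $D\ni x$, the point $x$ is optimal on $D$ if and only if $0\in T+N(x,D)$.*

If $f$ is usc and essentially quasiconvex on an open set $X$, then $S(x)$ is open, and $x\in\operatorname{cl}S(x)$ unless $S(x)$ is empty. All points are then solid, so Theorem 2.1 contains Theorem 3.1 of [18]. Assertion (iii) shows that no other notion of subdifferential can do better. The argument is elementary and in the spirit of Klee's maximal separation theorems [8].

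**The proof of Theorem 2.1.**

(i) $\Rightarrow$ (ii). Let $x$ be optimal on $D$. If $S(x)=\emptyset$, then $0\in\partial^*f(x)$. Otherwise separate $S(x)$ from $D$ by some $v\ne0$. Since $x\in D\cap\operatorname{cl}S(x)$, the function $\langle v,\cdot-x\rangle$ is nonpositive on $S(x)$ and nonnegative on $D$. For $y\in S(x)$ the point $(x+y)/2$ is interior to $S(x)$, so $\langle v,y-x\rangle<0$. This gives (1).

(ii) $\Rightarrow$ (iii). Take $T=\partial^*f(x)$.

(iii) $\Rightarrow$ (i). By (iii), the optimality of $x$ on a closed convex set depends only on its normal cone at $x$. Let $y\in S(x)$ and $z\in(y,x)$.

If $z\notin S(x)$, the convexity of $S(x)$ shows that $x$ is optimal on $[x,z]$. It is then optimal on $[x,y]$, which is false. Hence $[y,x)\subseteq S(x)$.

Suppose that $z\notin\operatorname{int}S(x)$. Then there is $w\neq0$ with $\langle w,\cdot-z\rangle\le0$ on $S(x)$. Since $z$ lies inside the segment $[y,x)$, the hyperplane $\langle w,\cdot-z\rangle=0$ contains $x$ and $y$. The closed ball with center $x+w$ and radius $|w|$ contains $x$ and misses $S(x)$. Its normal cone at $x$ is that of the halfspace $\{\langle w,\cdot-x\rangle\ge0\}$. So $x$ is optimal on this halfspace, which contains $y$. This is a contradiction. $\square$

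**Example 2.1.** Let $X=\{x\in R^2:x_2>0\}\cup\{0\}$.

(a) Put $f(x)=|x|^2/x_2$ and $f(0)=0$. For $x\ne0$, the set $S(x)$ is an open disc together with its boundary point $0$, and $x$ lies on the boundary circle. All points are solid, although $f$ is not usc.

(b) Put $f(x)=\arctan(x_1/x_2)$ and $f(0)=-\pi/2$. This function is lsc on $X$ and essentially quasiconvex. Let $x\ne0$ and $v\in\partial^*f(x)$. From $0\in S(x)$ we get $\langle v,x\rangle>0$, and from $2x\in\operatorname{cl}S(x)$ we get $\langle v,x\rangle\le0$. So $\partial^*f(x)=\emptyset$ for every $x\ne0$.

For usc functions, essential and explicit quasiconvexity coincide [18, Theorem 2.1]. Example 2.1(b) shows that without upper semicontinuity the essential quasiconvexity does not even yield a generic theorem. We show next that the explicit quasiconvexity does.

## 3 A generic Karush-Kuhn-Tucker condition

Call a subset of $R^m$ *thin* if it has $\sigma$-finite $(m-1)$-dimensional Hausdorff measure. Thin sets are Lebesgue null.

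Let $A:V\to R^m$ be linear, let $Q\subseteq R^m$ be convex, and consider the program
$$\min\{f(x):x\in X,\ Ax-b\in Q\}.\tag{2}$$
The criterion now asks for $\lambda\in R^m$ such that
$$\langle\lambda,A(y-x)\rangle<0\quad\forall y\in S(x),\qquad-\lambda\in N(Ax-b,Q).\tag{3}$$
It is again sufficient for optimality. For $V=R^n$ and $A=I$ it is (1) with $D=Q+b$.

**Theorem 3.1.** *Let $f$ be quasiconvex.*

*(i) There is a thin set $E\subseteq R^m$ such that, for every $b\notin E$, an explicit feasible point $x$ is optimal to (2) if and only if (3) has a solution $\lambda$.*

*(ii) If $V=R^n$, the explicit points which are not solid form a thin set. At all other explicit points, (1) characterizes optimality on every convex set containing the point.*

For an explicitly quasiconvex function this covers all optimal solutions. No topology on $V$ and no constraint qualification are required. The size of the exceptional sets cannot be reduced.

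**Example 3.1.** Let $n\ge2$, $X=\{x\in R^n:x_n\le0\}$, $f(x)=x_1$ and $A=I$, and let $Q$ be the closed unit ball. If $b_n=1$, the only feasible point is $x=b-e_n$. The second condition in (3) makes $\lambda$ a multiple of $e_n$, and the first then fails for $y=x-e_1$. So both exceptional sets contain a hyperplane.

The proof of Theorem 3.1 rests on two lemmas. The first locates the obstruction.

**Lemma 3.1.** *Let $x$ be explicit and optimal to (2), and suppose that (3) has no solution. Then there are $\lambda\ne0$, $y\in X$ and a rational $\beta$ such that*

*(a) $\langle\lambda,q-(Ax-b)\rangle\ge0$ for all $q\in Q$;*

*(b) $\langle\lambda,A(z-x)\rangle\le0$ for all $z\in K_\beta$;*

*(c) $Ay\ne Ax$, $\ \langle\lambda,A(y-x)\rangle=0$, and $[y,(x+y)/2]\subseteq K_\beta$.*

**Proof.** The set $S(x)$ is nonempty, since otherwise $\lambda=0$ solves (3). By optimality, $b$ is not in the convex set $AS(x)-Q\subseteq R^m$. So there is $\lambda\ne0$ with
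$$\langle\lambda,Az-q-b\rangle\le0\qquad\forall z\in S(x),\ q\in Q.$$
Letting $z$ tend to $x$ along a segment in $S(x)$ gives (a). Taking $q=Ax-b$ gives $\langle\lambda,A(z-x)\rangle\le0$ on $S(x)$.

Since $\lambda$ does not solve (3), equality holds at some $y\in S(x)$. This point is infeasible, so $Ay\ne Ax$. As $x$ is explicit, there is a rational $\beta$ with
$$\max\{f(y),f((x+y)/2)\}<\beta<f(x).$$
Then (b) and (c) hold. $\square$

For a convex set $K\subseteq R^m$, let $\Lambda(K)$ be the union of all lines which meet $K$ in more than one point and lie in a hyperplane having $K$ on one side. The next lemma belongs to convex geometry. The method, based on Macbeath regions, is that of Ewald, Larman and Rogers [5], and the statement is, as far as we know, due to Ivanov [7]. We include a proof.

**Lemma 3.2.** *The set $\Lambda(K)$ is thin.*

**Proof.** If $K$ has empty interior, $\Lambda(K)$ lies in a hyperplane. Otherwise we take the closure, intersect with countably many large balls, and normalize. We may thus assume that $K$ is compact and $B\subseteq K\subseteq rB$, where $B$ is the closed unit ball. It suffices to show that each set
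$$\Lambda_N=\{z+se:[z-e,z+e]\subseteq\operatorname{bd}K,\ |s|\le N\},\qquad N=1,2,\dots,$$
has finite $(m-1)$-dimensional measure.

For $x\in\operatorname{int}K$ put $M(x)=(K-x)\cap(x-K)$, a symmetric convex body. If $p=x+u/2$ with $u\in M(x)$, then
$$\tfrac12M(x)\subseteq M(p)\subseteq\tfrac32M(x).$$
Indeed, $p\pm a/2=x+(u\pm a)/2\in K$ for $a\in M(x)$, and $x\pm\frac23a=\frac23(p\pm a)+\frac13(x-u)\in K$ for $a\in M(p)$. Consequently, if $x+\frac12M(x)$ meets $x'+\frac12M(x')$, then
$$M(x)\subseteq3M(x'),\qquad x-x'\in2M(x').\tag{4}$$

Fix $\varepsilon\in(0,1/2)$, and put $z_\varepsilon=(1-\varepsilon)z$ for $z\in\operatorname{bd}K$. Then $\varepsilon B\subseteq M(z_\varepsilon)$. By convexity of the gauge of $K$, every point of $z_\varepsilon+M(z_\varepsilon)$ has gauge between $1-2\varepsilon$ and $1$. These points therefore lie in a shell of volume at most $2m\varepsilon\operatorname{vol}K$.

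Choose a maximal family of boundary points $z^j$ for which the sets $z^j_\varepsilon+\frac12M_j$ are disjoint, where $M_j=M(z^j_\varepsilon)$. The family is finite, and
$$\sum_j\operatorname{vol}M_j\le2^{m+1}m\,\varepsilon\operatorname{vol}K.$$

Let $z+se\in\Lambda_N$ and $|u|\le\varepsilon$. Since $(1-\varepsilon)e\in M(z_\varepsilon)$, we have
$$z+se+u-z_\varepsilon=\varepsilon z+se+u\in(r+2N+1)M(z_\varepsilon).$$
By maximality and (4), the point $z+se+u$ lies in $z^j_\varepsilon+(3r+6N+5)M_j$ for some $j$. Hence $\operatorname{vol}(\Lambda_N+\varepsilon B)=O(\varepsilon)$.

A maximal family of disjoint $\varepsilon$-balls centered in $\Lambda_N$ therefore has $O(\varepsilon^{1-m})$ members, and the doubled balls cover $\Lambda_N$. Letting $\varepsilon\to0$ proves the lemma. $\square$

**The proof of Theorem 3.1.**

(i) Let $E$ be the union of the sets $\Lambda(AK_\beta-Q)$ over all rational $\beta$. It is thin by Lemma 3.2.

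Suppose that (3) has no solution at an explicit optimal point $x$, and apply Lemma 3.1. By (a) and (b), the function $\langle\lambda,\cdot-b\rangle$ is nonpositive on $AK_\beta-Q$. By (c) it vanishes on the line
$$b+sA(y-x)=A(x+s(y-x))-(Ax-b),\qquad s\in R.$$
The points of this line with $1/2\le s\le1$ belong to $AK_\beta-Q$. Hence $b\in E$.

(ii) Let $x$ be explicit but not solid. By Theorem 2.1 there is a convex set $D$ on which $x$ is optimal and (1) fails. Lemma 3.1, with $A=I$, $b=0$ and $Q=D$, gives $x\in\Lambda(K_\beta)$ for a rational $\beta$. Now use Lemma 3.2 and Theorem 2.1. $\square$

We turn to nonlinear constraints. Let $g_1,\dots,g_k$ be finite convex functions on an open convex set $U\subseteq R^n$, and put
$$D(b)=\{x\in U:g_l(x)\le b_l,\ l=1,\dots,k\}.$$
The generalized Karush-Kuhn-Tucker condition of [18] at a point $x\in D(b)$ reads
$$0\in\partial^*f(x)+\sum_{l=1}^k\mu_l\,\partial g_l(x),\qquad\mu_l\ge0,\quad\mu_l(g_l(x)-b_l)=0.\tag{5}$$
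For affine constraints, Theorem 3.1 shows that (5) characterizes the explicit optimal points for almost every $b$. For nonlinear constraints the answer depends on the dimension.

**Theorem 3.2.** *Let $V=R^n$ with $n\le4$, and let $f$ be quasiconvex. For almost every $b\in R^k$, an explicit point $x\in D(b)$ is optimal on $D(b)$ if and only if (5) holds for some $\mu$.*

**Theorem 3.3.** *For every $n\ge5$ there are a convex set $X\subseteq R^n$, an explicitly quasiconvex function $f:X\to R$ with closed level sets $\{f\le\alpha\}$ for all $\alpha<\sup f$, and a convex function $g:R^n\to R$ with the following properties. For every $\tau\in(0,4)$:*

*(i) the constraint $g\le\tau$ satisfies Slater's condition;*

*(ii) there is a unique optimal point $z_\tau$ on $\{g\le\tau\}$, and $z_\tau\in\operatorname{int}X$;*

*(iii) $\partial^*f(z_\tau)=\emptyset$, so (5) has no feasible solution.*

For Theorem 3.2 we use the following known borderline case of Sard's theorem (cf. Bates [3]).

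**Lemma 3.3.** *Let $F\subseteq R^2$, and let $\theta:F\to R$ satisfy $|\theta(w)-\theta(w')|\le c|w-w'|^2$. Then $\theta(F)$ is a null set.*

**Proof.** By extending $\theta$ to the closure and using a countable decomposition, we may assume that $F$ is compact. A covering by discs shows that null subsets of $F$ have null images. It remains to treat the density points of $F$.

Fix an integer $N$ and a density point $w$. For all small $r$, every point of $B(w,r)$ is within $r/N$ of $F$. So any $w'\in F\cap B(w,r)$ can be joined to $w$ by $N$ steps in $F$, each of length at most $3r/N$. Hence $\theta(F\cap B(w,r))$ has diameter at most $18cr^2/N$.

By the $5r$-covering lemma, the density points are covered by countably many such discs, with $r\le1$, whose concentric discs of radius $r/5$ are disjoint. The sum of the $r^2$ is bounded independently of $N$. Letting $N\to\infty$ finishes the proof. $\square$

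**The proof of Theorem 3.2.**

Condition (5) implies (1). The two are equivalent under Slater's condition [13, Section 23]. That condition holds in the interior of the convex set $\{b:D(b)\ne\emptyset\}$, whose boundary is null.

Call $b$ *bad* if (1) fails at some explicit point $x$ which is optimal on $D(b)$. We must show that the bad vectors form a null set.

For each bad $b$ fix such an $x$. Lemma 3.1, with $A=I$, $Q=D(b)$ and zero translation, gives $v\ne0$, $y\ne x$ and a rational $\beta$ such that
$$\langle v,\cdot-x\rangle\ge0\text{ on }D(b),\qquad\langle v,\cdot-x\rangle\le0\text{ on }K_\beta,$$
$$\langle v,y-x\rangle=0,\qquad[y,(x+y)/2]\subseteq K_\beta.$$
In particular there is no bad $b$ when $n=1$. We make three further choices.

* Choose $j$ with $y_j\ne x_j$. Since $v\perp y-x$, there is $i\ne j$ with $v_i\ne0$. Scale $v$ so that $v_i=\pm1$.
* Choose $s\in[3/4,1]$ so that $u=x+s(y-x)$ has a rational coordinate $u_j$.
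* Choose a closed ball $B(a,\rho)\ni x$, with rational $a$ and $\rho$, such that $B(a,2\rho)\subseteq U$. Let $L>0$, depending only on this ball, be a Lipschitz constant of all $g_l$ on $B(a,2\rho)$. Choose a coordinate cube containing $b$, with rational vertices and side at most $L\rho$.

The data $\beta,i,j,v_i,u_j,a,\rho$ and the cube split the bad vectors into countably many classes. To each bad $b$ we attach the Minty-type coordinate (cf. [12])
$$w=(u_l+v_l)_{l\ne i,j}\in R^{n-2}.$$
We claim that any two members $b,b'$ of one class satisfy
$$\min_l(b'_l-b_l)\le\tfrac L2|w'-w|^2,\tag{6}$$
where primes denote the objects attached to $b'$.

Let $\delta$ be the left-hand side. We may assume $\delta>0$. Since $\delta\le L\rho$, the ball $B(x,\delta/L)$ lies in $D(b')$. As $|v'|\ge1$, the affine function $\eta=\langle v',\cdot-x'\rangle$ satisfies $\eta(x)\ge\delta/L$. Also $\eta((x+y)/2)\le0$, because $(x+y)/2\in K_\beta$. From
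$$u=2s\,\frac{x+y}2-(2s-1)x$$
we obtain $\eta(u)\le-\delta/(2L)$. Since $\eta(u')=0$, this means $\langle v',u'-u\rangle\ge\delta/(2L)$.

On the other hand $u'\in K_\beta$, so $\langle v,u'-u\rangle=\langle v,u'-x\rangle\le0$. Using $v_i'=v_i$ and $u'_j=u_j$, we find
$$\frac\delta{2L}\le\langle v'-v,u'-u\rangle=\sum_{l\ne i,j}(v'_l-v_l)(u'_l-u_l)\le\tfrac14|w'-w|^2.$$
This proves (6).

Let $\Gamma$ be the closure of the set of pairs $(b,w)$ of one class. Inequality (6) persists on $\Gamma$. The projection $P$ of $\Gamma$ to $R^k$ is $\sigma$-compact, hence measurable.

Fix a line $b^0+t(1,\dots,1)$. For pairs in $\Gamma$ lying over this line, (6) gives
$$|t-t'|\le\tfrac L2|w-w'|^2.$$
So $t$ is a function of $w\in R^{n-2}\subseteq R^2$ to which Lemma 3.3 applies. Thus $P$ meets every such line in a null set, and $P$ is null by Fubini's theorem. $\square$

The counterexample uses a fractal arc, as does Whitney's counterexample to Sard's theorem [19]. We need the following result of Assouad [1]: *for every $\alpha\in(1/3,1)$, the metric space $([0,1],|s-t|^\alpha)$ has a bi-Lipschitz embedding into $R^3$.*

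**The proof of Theorem 3.3.**

Taking $\alpha=2/5$ and rescaling, we obtain a continuous map $s\mapsto p_s$ from $[0,4]$ to $R^3\subseteq R^{n-2}$ and a constant $c>0$ with
$$|p_s|\le1,\qquad|p_s-p_\tau|^2\ge c\,|s-\tau|^{4/5}.\tag{7}$$

*Step 1: the function.* Write $y=(h,\sigma,q)\in R\times R\times R^{n-2}$. On the strip $W=\{|\sigma|\le1\}$ define
$$\varphi_s(y)=h-s-2\langle p_s,q\rangle+\sigma|p_s|^2,\qquad\psi_s(y)=\varphi_s(y)-\frac{|q-\sigma p_s|^2}{3-\sigma^2}.$$
The function $\varphi_s$ is affine. The function $\psi_s$ is concave, because $|r|^2/\omega$ is jointly convex and nonincreasing in $\omega>0$, and $3-\sigma^2$ is concave.

For $\tau\in(0,4]$ put
$$C_\tau=\{y\in W:\psi_s(y)\ge0\ \ \forall s\in[0,\tau]\}.$$
These sets are closed, convex and decreasing in $\tau$. Let
$$X=\bigcup_{\tau>0}C_\tau,\qquad I(y)=\max\{\tau:y\in C_\tau\},\qquad f=-I.$$
The maximum exists by continuity in $s$. Since $\{f\le-\tau\}=C_\tau$, the function $f$ is quasiconvex, and its level sets below the value $0$ are closed.

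*Step 2: a family of segments.* Put
$$\ell_\tau(\sigma)=(\tau+\sigma|p_\tau|^2,\ \sigma,\ \sigma p_\tau)\quad(|\sigma|\le1),\qquad z_\tau=\ell_\tau(0)=(\tau,0,0).$$
A direct computation gives
$$\psi_s(\ell_\tau(\sigma))=\tau-s+\Big(\sigma-\frac{\sigma^2}{3-\sigma^2}\Big)|p_s-p_\tau|^2.$$
The bracket has the sign of $\sigma$. By (7), for $\sigma\neq0$ the last term dominates $|\tau-s|$ when $s$ is near $\tau$. Hence, for $\tau\in(0,4)$,
$$I(z_\tau)=\tau,\qquad I(\ell_\tau(\sigma))>\tau\ \text{ if }\sigma>0,\qquad\ell_\tau(\sigma)\notin C_\tau\ \text{ if }\sigma<0.\tag{8}$$

Next, every nondegenerate segment in $W$ on which $\psi_\tau$ vanishes lies on $\ell_\tau$. To see this, put $r=q-\sigma p_\tau$. The function $|r|^2/(3-\sigma^2)$ is affine on such a segment. If $\sigma$ were constant on it, then $r$, and hence $q$ and $h$, would be constant too. So $\sigma$ varies. The strict concavity of $3-\sigma^2$ then forces $r=0$ at every interior point of the segment. The equations $r=0$ and $\varphi_\tau=0$ describe $\ell_\tau$.

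*Step 3: explicit quasiconvexity.* Let $y,z\in X$ with $I(y)>I(z)=\tau$, so that $\tau\in(0,4)$. Let $w\in(y,z)$, and suppose that $I(w)=\tau$.

Then $\psi_s(w)<0$ for a sequence $s\downarrow\tau$, and so $\psi_\tau(w)=0$. The concave function $\psi_\tau$ is nonnegative on $[y,z]$, so it vanishes on the whole segment. By Step 2, $[y,z]$ lies on $\ell_\tau$.

By (8), both endpoints have $\sigma\ge0$. Hence $w$ has $\sigma>0$, and (8) gives $I(w)>\tau$. This contradiction shows that $f$ is explicitly quasiconvex.

*Step 4: the subdifferential at $z_\tau$.* Let $\tau\in(0,4)$, and let $d$ satisfy $\langle\nabla\varphi_\tau,d\rangle>0$. Uniformly in $s$,
$$\psi_s(z_\tau+\varepsilon d)=\tau-s+\varepsilon\langle\nabla\varphi_s,d\rangle+O(\varepsilon^2).$$
For $s$ in a fixed neighborhood of $\tau$, the coefficient of $\varepsilon$ is bounded below by a positive constant. For the smaller values of $s$, the term $\tau-s$ is bounded below by a positive constant. Therefore $I(z_\tau+\varepsilon d)>\tau$ for small $\varepsilon>0$.

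It follows that any $v\in\partial^*f(z_\tau)$ is negative on all such $d$, and so is a negative multiple of $\nabla\varphi_\tau$. But $\ell_\tau(1)\in S(z_\tau)$ by (8), and $\varphi_\tau(\ell_\tau(1))=\varphi_\tau(z_\tau)=0$. Thus $\langle v,\ell_\tau(1)-z_\tau\rangle=0$, which is impossible. Hence $\partial^*f(z_\tau)=\emptyset$.

*Step 5: the constraint.* Put $g(y)=h+2|\sigma|+2|q|$. Slater's condition is clear, and $g(z_\tau)=\tau$. If $y\in X$ and $I(y)=s$, then
$$0\le\psi_s(y)\le\varphi_s(y)\le g(y)-s-|\sigma|.$$
So $I\le g$ on $X$, and $z_\tau$ is optimal on $\{g\le\tau\}$.

If $y$ is also optimal, these inequalities with $s=\tau$ give successively $\sigma=0$, $q=0$ and $h=\tau$. So $z_\tau$ is the only optimal point. It is interior to $C_{\tau/2}\subseteq X$, because $\psi_s(z_\tau)\ge\tau/2$ for $s\le\tau/2$.

Finally, a feasible solution of (5) would be optimal, hence equal to $z_\tau$. Step 4 excludes this. $\square$

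In this example $\sup f=0$. Extending $f$ by $0$ outside $X$ gives a finite lsc function on $R^n$ with $\operatorname{dom}f=X$, which is explicitly quasiconvex in the sense of [18].

## 4 The homotopy inclusion without upper semicontinuity

Let $D=\{x\in R^n:d(x)\le0\}$ be bounded, where $d$ is finite and convex, and let $d(x_0)<0$. Thach and Kojima deform $\{x_0\}$ into $D$ through the sets
$$D_t=\{x:(1-t)|x-x_0|^2+t\,d(x)\le0\}.$$
With $\pi_t$ the projection onto $D_t$, we write their homotopy inclusion as
$$\pi_t(u)\in X,\qquad\pi_t(u)-u\in\partial^*f(\pi_t(u)).\tag{9}$$
The projections $x=\pi_t(u)$ of its solutions are exactly the points of $X\cap D_t$ which satisfy (1) on $D_t$. We call the inclusion *exact at* $t$ if all optimal points on $D_t$ arise in this way.

**Theorem 4.1.** *Let $f$ be explicitly quasiconvex on a convex set $X\subseteq R^n$.*

*(i) For $t\in(0,1)$ there is at most one optimal point on $D_t$, unless $D_t$ contains a global minimizer of $f$.*

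*(ii) If $n\le4$, the inclusion (9) is exact at almost every $t\in(0,1)$.*

*(iii) For any $n$ and almost every $a\in R^n$, the inclusion for the translated sets $D_t+a$ is exact at almost every $t\in(0,1)$.*

*(iv) For $n\ge5$ and the function $f$ of Theorem 3.3, there are $d$ and $x_0\in X$ such that, for every $t\in(1/2,1)$, there is a unique optimal point on $D_t$ but (9) has no solution.*

**Proof.** (i) The midpoint of two distinct optimal points is optimal. It is interior to $D_t$, because the function defining $D_t$ is strictly convex. An explicit point which is optimal on one of its neighborhoods is a global minimizer.

(ii) The function $\gamma(x)=|x-x_0|^2/(-d(x))$ is convex on $U=\{d<0\}$, and
$$D_t=\{x\in U:\gamma(x)\le t/(1-t)\},\qquad0<t<1.$$
Apply Theorem 3.2 with $k=1$.

(iii) Apply Theorem 3.1(i) with
$$Ax=(x,0),\qquad Q=\{(z,r):z\in U,\ \gamma(z)\le r\},\qquad b=\Big(a,-\frac t{1-t}\Big).$$
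The constraint in (2) becomes $x\in D_t+a$. If $\lambda=(v,\lambda_0)$ solves (3), then $v\in\partial^*f(x)$ and $-v\in N(x,D_t+a)$. The exceptional set is null in $R^{n+1}$, so Fubini's theorem gives the assertion.

(iv) In the notation of the proof of Theorem 3.3, put $\rho=|\sigma|+|q|$ and
$$d(y)=\max\{h-3+6\rho,\ -h\},\qquad x_0=z_1.$$
Then $D$ is bounded and $d(x_0)=-1$. For $t\in(1/2,1)$ there is $\tau\in(2,3)$ with $(1-t)(\tau-1)^2=t(3-\tau)$, and this equation gives $z_\tau\in D_t$.

The convex function $\chi(h)=(1-t)(h-1)^2+t(h-3)$ satisfies $\chi(\tau)=0$ and
$$\chi'(\tau)=t\Big(1+\frac{2(3-\tau)}{\tau-1}\Big)\in(t,3t).$$
For $y\in D_t$ we therefore have
$$\chi'(\tau)(h-\tau)\le\chi(h)\le-6t\rho,$$
and hence $g(y)=h+2\rho\le\tau$.

Thus $z_\tau\in D_t\subseteq\{g\le\tau\}$, and $z_\tau$ is the unique optimal point on $D_t$. Any solution of (9) would project to $z_\tau$. Since $\partial^*f(z_\tau)=\emptyset$, there is none. $\square$

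## 5 Conclusions

The upper semicontinuity in the theorem of Thach and Kojima serves only to make every point solid. In $R^n$, solidity is exactly what a criterion of the form $0\in T+N(x,D)$ requires. For explicitly quasiconvex functions it holds automatically outside a thin set. The criterion then also remains valid, with no continuity, for all translations of a given feasible set outside a thin set.

Varying only the right-hand sides of convex constraints is a weaker perturbation. Along each line in the direction $(1,\dots,1)$, the exceptional right-hand sides are the values of countably many functions of $n-2$ variables with quadratically small increments. This explains why they are negligible for $n\le4$ and can fill an interval for $n\ge5$.

The constraint function in the counterexample is nonsmooth. We have not determined whether smooth constraints restore the almost-everywhere theorem in higher dimensions.

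## References

[1] Assouad P., (1983) **Plongements lipschitziens dans $R^n$,** Bull. Soc. Math. France 111, 429-448.

[2] Aussel D., and Hadjisavvas N., (2005) **Adjusted sublevel sets, normal operator, and quasi-convex programming,** SIAM J. Optim. 16, 358-367.

[3] Bates S.M., (1993) **Toward a precise smoothness hypothesis in Sard's theorem,** Proc. Amer. Math. Soc. 117, 279-283.

[4] De Pascale L., and Pegon P., (2026) **The quasi-convex Rockafellar theorem,** arXiv:2610.20542.

[5] Ewald G., Larman D.G., and Rogers C.A., (1970) **The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space,** Mathematika 17, 1-20.

[6] Greenberg H.J., and Pierskalla W.P., (1973) **Quasi-conjugate functions and surrogate duality,** Cahiers Centre Études Rech. Opér. 15, 437-448.

[7] Ivanov B.A., (1973) **Straight line segments on the boundary of a convex body** (in Russian), Ukrain. Geom. Sb. 13, 69-71.

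[8] Klee V., (1968) **Maximal separation theorems for convex sets,** Trans. Amer. Math. Soc. 134, 133-147.

[9] Linh N.T.H., and Penot J.-P., (2006) **Optimality conditions for quasiconvex programs,** SIAM J. Optim. 17, 500-510.

[10] Luenberger D.G., (1968) **Quasi-convex programming,** SIAM J. Appl. Math. 16, 1090-1095.

[11] Martínez-Legaz J.-E., (1988) **Quasiconvex duality theory by generalized conjugation methods,** Optimization 19, 603-652.

[12] Minty G.J., (1962) **Monotone (nonlinear) operators in Hilbert space,** Duke Math. J. 29, 341-346.

[13] Rockafellar R.T., (1970) **Convex analysis,** Princeton University Press, Princeton.

[14] Spingarn J.E., and Rockafellar R.T., (1979) **The generic nature of optimality conditions in nonlinear programming,** Math. Oper. Res. 4, 425-430.

[15] Suzuki S., (2021) **Karush-Kuhn-Tucker type optimality condition for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential,** J. Global Optim. 79, 191-202.

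[16] Suzuki S., and Kuroiwa D., (2015) **Characterizations of the solution set for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential,** J. Global Optim. 62, 431-441.

[17] Suzuki S., and Kuroiwa D., (2017) **Characterizations of the solution set for non-essentially quasiconvex programming,** Optim. Lett. 11, 1699-1712.

[18] Thach P.T., and Kojima M., (1994) **A generalized convexity and a homotopy approach to a quasiconvex minimization,** RIMS Kôkyûroku 861, 77-94.

[19] Whitney H., (1935) **A function not constant on a connected set of critical points,** Duke Math. J. 1, 514-517.
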